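# SINGLE-CALL LEARNING IN TIME-VARYING MONOTONE GAMES: AN EXACT FREQUENCY THRESHOLD AT INTERIOR COMMON EQUILIBRIA, AND LAST-ITERATE CONVERGENCE WITH AN UNKNOWN PERIOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Algorithms that evaluate one gradient per round, such as reflected gradient (RG) and optimistic gradient descent ascent, are known to diverge in a bilinear game of period two. We determine which frequencies of time variation they tolerate. For Lipschitz monotone games with a common equilibrium in the interior of the action set, the dividing line is $\pi/3$, or one cycle in six rounds. If the spectrum of the games lies strictly below it, RG and its optimistic counterpart have square-summable tangent residuals for every small constant step size, even when the game changes by a constant amount in each round. At each frequency from $\pi/3$ to $\pi$, they diverge exponentially in a bilinear game for every step size. For RG, interiority cannot be dropped.

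We then give an uncoupled algorithm, with one gradient and one projection per round, that needs no common equilibrium and no restriction on frequencies. On bounded action sets it converges to a cycle of equilibria in every periodic Lipschitz monotone game, also under $O(t^{-3})$ perturbations. For any fixed $\gamma>0$, it can be tuned to have last-iterate rate $O(T^{-1+\gamma})$ after a number of rounds polynomial in the period and the number of players. The players know the Lipschitz constant, the diameter and the round number, but not the period.

## 1 INTRODUCTION

We consider players who repeatedly choose actions from closed convex sets while their cost functions change. In each round, a player observes the gradient of its own cost at one point. After that the game may be different, and no further information about the old game is available. We call an algorithm that works with this feedback *single-call*.

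Anonymous (n.d.) asks whether such inexpensive variants of the extra gradient algorithm converge in time-varying monotone games, and how fast. For periodic games, its answer for single-call algorithms is a counterexample. This leaves two questions. Which kinds of persistent variation actually cause divergence? And can a single-call algorithm learn every periodic monotone game quickly, without being told the period?

### 1.1 BACKGROUND

Monotone games include bilinear zero-sum games, convex-concave games and zero-sum polymatrix games. In a fixed monotone game, the extra gradient (EG) algorithm converges by evaluating the gradient twice per iteration (Korpelevich (1976)). Optimistic and reflected algorithms replace one evaluation by information from the previous iteration (Popov (1980); Malitsky (2015); Malitsky & Tam (2020)).

In a time-varying game, that information describes a different game. The usual analysis charges the difference as an error. Its total grows linearly in a nonconstant periodic game, so the analysis does not give convergence. We show that at low frequencies this error is absorbed by the algorithm's own progress.

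### 1.2 RELATED WORKS

#### 1.2.1 Previous research on single-call algorithms

Hsieh et al. (2019) give a unified treatment of single-call algorithms in fixed games. Cai et al. (2022) prove last-iterate rates in terms of the tangent residual. The accelerated reflected gradient (ARG) algorithm of Cai & Zheng (2023) reaches $O(1/T)$, which is the optimal dimension-free rate (Yoon & Ryu (2021)).

Frequency arguments have also been used in fixed games (Anagnostides & Panageas (2022)). Daskalakis et al. (2021) bound regret by comparing the variation of the losses with their variance. Dagan et al. (2026) obtain such a comparison by freezing losses on short windows. They also observe that a small oscillation of frequency $\theta$ changes the slope of the regret of Optimistic Hedge in proportion to $\frac12-\cos\theta$. The same expression gives our threshold. Frequency-dependent stability conditions are classical in adaptive control (Riedle & Kokotović (1985)).

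#### 1.2.2 Previous research on time-varying games

Feng et al. (2023) show that EG converges in unconstrained periodic bilinear games, while optimistic gradient descent ascent (OGDA) diverges when the payoff matrix changes sign in every round. Feng et al. (2024) prove a similar separation on simplices, with a fully mixed common equilibrium.

Anonymous (n.d.) extends the first counterexample to RG and ARG. It also proves an $O(1/\sqrt T)$ best-iterate rate, given a common equilibrium, for an optimistic gradient (OG) algorithm that evaluates each game twice. For games that converge to a limit with perturbations $G_t$, it gives the rate $O(1/T)$ for ARG when $\sum_t t^2\|G_t\|<\infty$.

Building on Zhang et al. (2022), Anagnostides et al. (2023) bound the sum of squared equilibrium gaps of optimistic gradient descent in bilinear games by $O(1+\mathcal V_{NE}+\mathcal V_A)$. Here $\mathcal V_{NE}$ is the path length of the equilibria, and $\mathcal V_A=\sum_t\|A_{t+1}-A_t\|^2$ is the variation of the payoff matrices.

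### 1.3 OUR CONTRIBUTIONS

- **An exact threshold.** Consider Lipschitz monotone games with an interior common equilibrium and spectrum in a closed set $S$. With small constant step sizes, the residuals of RG and of the single-call optimistic gradient (SOG) algorithm tend to zero in all these games if and only if $S\subset(-\pi/3,\pi/3)$ (Corollary 1). This follows from a criterion for prediction filters of any finite length (Theorems 1 and 2).
- **The role of the assumptions.** For moving equilibria that stay uniformly inside a bounded action set, payoff variation can be replaced by the distance to a low-frequency sequence (Theorem 3). At a boundary equilibrium, RG can diverge at arbitrarily low frequencies (Theorem 4).
- **All periodic games.** On bounded action sets, an uncoupled period-fitting extra gradient (PFEG) algorithm has last-iterate rate $O(T^{-1+\gamma})$ in every periodic Lipschitz monotone game, after a polynomial initial phase (Theorem 5). The period is unknown, and the games need not share an equilibrium.

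Table 1: Guarantees in Lipschitz monotone games with persistent variation.

| ALG | GRADIENTS PER ROUND | GAMES | GUARANTEE |
|---|---|---|---|
| OG | 2 | common equilibrium | best iterate $O(1/\sqrt T)$ (Anonymous (n.d.)) |
| RG, SOG | 1 | interior common equilibrium, spectrum below $\pi/3$ | square-summable residuals for small steps (Theorem 2) |
| RG, SOG | 1 | any frequency in $[\pi/3,\pi]$ allowed | may diverge for every step size (Theorem 1) |
| PFEG | 1 | unknown period, bounded action sets | last iterate $O(T^{-1+\gamma})$ (Theorem 5) |

**Remark 1.** *If the period $P$ is known, the players can run one copy of a time-invariant algorithm for each residue modulo $P$. If it is unknown, they can use residues modulo $k!$ for a growing $k$, but this takes at least exponential time when $P$ is prime. The difficulty in Theorem 5 is to obtain a polynomial bound when the players cannot communicate their guesses. Restarting on a fixed schedule is not an option, because it destroys last-iterate convergence.*

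Section 2 gives the model and the algorithms. Section 3 treats RG and SOG, and Section 4 treats PFEG. Complete proofs are in Sections A to E.

## 2 PRELIMINARIES

### 2.1 NOTATIONS

Norms are Euclidean, and $\|\cdot\|_{\ell^2}$ is the $\ell^2$ norm of a sequence of vectors. There are $N$ players with closed convex action sets $\mathcal Z^{(i)}$, and $\mathcal Z=\prod_i\mathcal Z^{(i)}\subset\mathbb R^n$. We write $\Pi$ for the projection onto the relevant action set and $N_{\mathcal Z}(z)$ for the normal cone.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\hat\chi(\theta)=\sum_j\chi_je^{-ij\theta}$. The set $S\subset\mathbb T$ is always nonempty, closed and symmetric.

### 2.2 NASH EQUILIBRIA AND TANGENT RESIDUAL

Player $i$ has cost $f_t^{(i)}$ in round $t$, and $F_t=(\nabla_{z^{(i)}}f_t^{(i)})_i$. A game is monotone if $\langle F(z)-F(z'),z-z'\rangle\ge0$ for all $z,z'$. Its tangent residual is

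$$r_F(z)=\min_{v\in N_{\mathcal Z}(z)}\|F(z)+v\|.$$

The Nash equilibria of a monotone game are the zeros of $r_F$. At an interior equilibrium, $F$ itself vanishes. We denote the action played in round $t$ by $\hat z_t$.

### 2.3 MODEL OF TIME-VARYING GAMES

**Definition 1** (Spectrum). *Let $(F_t)_{t\in\mathbb Z}$ be bounded in $t$ at each point. It has spectrum in $S$ if*

$$\sum_j\chi_jF_{t-j}(z)=0\quad\text{for all }t\text{ and }z$$

*whenever $\chi$ is real and $\hat\chi$ is a $C^\infty$ function that vanishes on a neighbourhood of $S$.*

For example, a finite sum $F_t(z)=\sum_k\cos(\theta_kt+\varphi_k)H_k(z)$ has spectrum in $\{\pm\theta_k\}$. The maps $H_k$ may be nonlinear, and the sequence need not be periodic.

**Assumption 1** (Interior common equilibrium). *Every $F_t$, $t\in\mathbb Z$, is monotone and $L$-Lipschitz on $\mathbb R^n$. The games have a common equilibrium $z^*$, and $\mathcal Z$ contains the ball of radius $\rho>0$ around it.*

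If $\mathcal Z$ has empty interior, we work in its affine hull and discard the orthogonal components of the gradients. This changes neither the actions of RG and SOG nor their residuals. Hence Assumption 1 covers fully mixed equilibria on simplices, as well as unconstrained games.

**Assumption 2** (Perturbed periodic games). *The diameter of $\mathcal Z$ is at most $D$, and $F_t=\bar F_t+G_t$. The maps $\bar F_t$ are monotone and $L$-Lipschitz on $\mathcal Z$, with $\bar F_{t+P}=\bar F_t$. For some $\Gamma\ge0$ and all $t\ge1$, we have $\sup_{\mathcal Z}\|G_t\|\le\Gamma LD/t^3$.*

Periodic games have $\Gamma=0$, and convergent perturbed games have $P=1$.

### 2.4 LEARNING ALGORITHMS IN GAMES

A *filter* is a finite real sequence $c=(c_1,\dots,c_k)$. Put

$$\sigma_c(\theta)=2\sum_{j=1}^kc_j\cos j\theta-1,\qquad \alpha=1+2\sum_{j=1}^k|c_j|.$$

The first two algorithms start from $z_0\in\mathcal Z$ and use a constant step size $\eta$. They form the prediction $m_t=\sum_jc_js_{t-j}$ from a stored signal $s_t$, where $s_t=0$ for $t<0$.

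---
**Algorithm 1** Reflected gradient algorithm with filter $c$, round $t$

1. Play $\hat z_t=z_t$.
2. Set $w_t=z_t-\eta m_t$ and $g_t=F_t(w_t)$.
3. Set $z_{t+1}=\Pi(z_t-\eta g_t)$ and $s_t=(z_t-z_{t+1})/\eta$.

---
**Algorithm 2** Single-call optimistic gradient algorithm with filter $c$, round $t$

1. Play $\hat z_t=w_t=\Pi(z_t-\eta m_t)$.
2. Set $s_t=g_t=F_t(w_t)$.
3. Set $z_{t+1}=w_t-\eta(g_t-m_t)$.

---

RG and SOG are the cases $c=(1)$. RG has $w_t=2z_t-z_{t-1}$, with $z_{-1}=z_0$. SOG is the method of Malitsky & Tam (2020), and it equals OGDA in unconstrained games.

In the third algorithm, each player stores a periodic sequence $y=(y_t)_{t\in\mathbb Z}$. Fix an integer $b\ge1$ and $\eta=1/(4L)$. Stage $\ell$ uses the parameters

$$q=2^\ell,\qquad\kappa=q^b,\qquad\mu=L/\kappa,\qquad K=1+\lceil8\kappa\ln(q^3\kappa^2)\rceil,$$

$$\epsilon=\frac D{(q\kappa)^3},\qquad\tau_1=\frac\epsilon{2q^2},\qquad\tau_2=60\kappa\epsilon,\qquad\tau_3=1000q\kappa^2\epsilon.$$

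A *block* consists of $2q$ consecutive rounds. Player $i$ has two subroutines.

- $\mathrm{Query}(y)$ plays $\hat z_t^{(i)}=\Pi y_t$ during the next block. It returns the vectors $\eta\big(F_t^{(i)}(\hat z_t)+\mu(\hat z_t^{(i)}-z_0^{(i)})\big)$ on that block.
- $\mathrm{Fit}_\tau(x)$ takes a sequence $x$ on a block. Let $J$ be the set of $j\in\{1,\dots,q\}$ with $\|x_{t+j}-x_t\|\le\tau$ whenever both rounds are in the block. Let $d=\gcd J$, or $d=1$ if $J$ is empty. The output is the $d$-periodic sequence that equals $x$ on the first $d$ rounds of the block.

---
**Algorithm 3** Period-fitting extra gradient algorithm, player $i$

Initialize $y\equiv z_0^{(i)}\in\mathcal Z^{(i)}$. In each stage $\ell=1,2,\dots$, become *active* and make $q$ *attempts*, each lasting $2K+1$ blocks. An inactive player plays $z_0^{(i)}$ throughout an attempt. An active player proceeds as follows.

1. Repeat $K$ times: set $y'=\mathrm{Fit}_{\tau_1}(\Pi y-\mathrm{Query}(y))$, and then $y=\mathrm{Fit}_{\tau_1}(\Pi y-\mathrm{Query}(y'))$.
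2. On the last block, compute $e=y-\Pi y+\mathrm{Query}(y)$.
3. If $\|e_t\|\le\tau_2$ throughout that block, replace $y$ by $\mathrm{Fit}_{\tau_3}$ of its restriction to the block. Otherwise *withdraw*: set $y\equiv z_0^{(i)}$ and become inactive.

---

Each stored sequence has period at most $q$, so the values $\Pi y_t$ computed in one block can be reused in the next. A round therefore costs at most one gradient and one projection. The algorithm is uncoupled, since each player sees only its own gradients.

## 3 CONVERGENCE RESULTS OF THE RG AND SOG ALGORITHMS

### 3.1 HIGH-FREQUENCY CASE

Let $Q_\varphi$ be the rotation of $\mathbb R^2$ by the angle $\varphi$, and consider

$$f_t^{(1)}(x,y)=-f_t^{(2)}(x,y)=L\,x^TQ_{\theta t}\,y,\qquad\mathcal Z=\mathbb R^2\times\mathbb R^2.\tag{1}$$

This game satisfies Assumption 1 with $z^*=0$. It has spectrum in $\{\pm\theta\}$, and $r_{F_t}(z)=L\|z\|$.

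**Theorem 1.** *Run Algorithm 1 or 2 in game (1) from $z_0=(x_0,0)$ with $x_0\ne0$. Then $\limsup_t\|\hat z_t\|^{1/t}>1$ in each of the following cases:*

*(i) $\sigma_c(\theta)<0$ and $\eta L>0$ is sufficiently small;*

*(ii) $c=(1)$, $\theta\in[\pi/3,\pi]$, and $\eta>0$ is arbitrary.*

*Proof sketch.* We compute the generating function of the iterates and locate a pole inside the unit disc. Section B gives the details.

### 3.2 LOW-FREQUENCY CASE

The sign of $\sigma_c$ also governs nonlinear and constrained games, from any starting point.

**Theorem 2.** *Suppose $\sigma_c>0$ on $S$. There are $\varepsilon_0,C>0$, depending only on $c$ and $S$, with the following property. Let $(F_t)$ satisfy Assumption 1 and have spectrum in $S$. Put $R_0=\|z_0-z^*\|$. If $0<\eta L\le\varepsilon_0\min\{1,\rho/R_0\}$, then Algorithms 1 and 2 satisfy*

$$\sum_{t=0}^\infty r_{F_t}(\hat z_t)^2\le\frac{CR_0^2}{\eta^2}.$$

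*In particular, the last-iterate residual tends to zero, and the best-iterate residual is $o(1/\sqrt T)$. If the games are also periodic, $\hat z_t$ converges to a common equilibrium.*

*Proof sketch.* By Parseval's identity, the squared distance to $z^*$ decreases by the energy of the signal $s$, weighted by $\sigma_c$. At a fixed query point, the gradients have no energy outside $S$. Energy can therefore leave $S$ only through the motion of the query point and through the projections. The first contribution carries a factor $\eta^2L^2$, and interiority pays for the second. Section C gives the details.

**Corollary 1.** *For RG, and likewise for SOG, the following are equivalent.*

*(a) In every sequence of games that satisfies Assumption 1 and has spectrum in $S$, and from every starting point, the residual tends to zero for all sufficiently small constant step sizes.*

*(b) $S\subset(-\pi/3,\pi/3)$.*

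*Proof.* Here $\sigma_c(\theta)=2\cos\theta-1$. Apply Theorem 1(ii) and Theorem 2. $\square$

For example, take $\theta=2\pi/P$ in (1). Both algorithms diverge for every step size when $2\le P\le6$, and converge for small step sizes when $P\ge7$. At $P=7$, the payoff matrix still changes by about $0.87L$ in operator norm in every round.

**Remark 2.** *Theorem 2 applies to every $S\ne\mathbb T$ after a change of filter. Choose $\theta_0\notin S$ and $c_j=-2(1-j/k)\cos j\theta_0$. Then $\sigma_c(\theta)=1-\mathcal F_k(\theta-\theta_0)-\mathcal F_k(\theta+\theta_0)$, where $\mathcal F_k$ is the Fejér kernel. This tends to $1$ uniformly on $S$ as $k\to\infty$.*

The next result allows moving equilibria and arbitrary spectra.

**Theorem 3.** *Suppose $\sigma_c>0$ on $S$. Let $\mathcal Z$ have diameter $D$, and let $W$ be the set of points within distance $\alpha D$ of $\mathcal Z$. Let each $F_t$ be monotone on $\mathbb R^n$, with an equilibrium $z_t^*$ whose ball of radius $\rho>0$ lies in $\mathcal Z$. Let $(B_t)$ be any sequence with spectrum in $S$. Assume that all $F_t$ and $B_t$ are $L$-Lipschitz and bounded by $M$ on $W$. If $0<\eta\le\varepsilon_0\min\{1/L,\rho/M\}$, then Algorithms 1 and 2 satisfy*

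$$\sum_{t=0}^Tr_{F_t}(\hat z_t)^2\le C\left(\frac{D^2}{\eta^2}+\frac D{\eta^2}\sum_{t=1}^T\|z_t^*-z_{t-1}^*\|+\sum_{t=0}^T\sup_W\|F_t-B_t\|^2\right),$$

*where $\varepsilon_0,C>0$ depend only on $c$ and $S$.*

The last sum takes the place of $\mathcal V_A$ in the bound of Anagnostides et al. (2023). It can be zero while $\mathcal V_A=\Theta(T)$. Their bound, on the other hand, does not need interiority. The proof is in Section C.

### 3.3 BOUNDARY CASE

**Theorem 4.** *For every $\theta_0>0$, there is a periodic bilinear zero-sum game on $[0,\infty)\times\mathbb R$, with spectrum in $[-\theta_0,\theta_0]$ and common equilibrium $(0,0)$, in which RG started at $(0,1)$ diverges exponentially for every $\eta>0$.*

*Proof sketch.* The constraint releases one player for a single round of each period. This turns slow variation into a short pulse, which the reflection mispredicts. Section D gives the details.

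## 4 CONVERGENCE RESULTS OF THE PFEG ALGORITHM

**Theorem 5.** *Suppose Assumption 2 holds and all players run Algorithm 3 with the same $b$, $L$ and $D$. There is a constant $C_b$, depending only on $b$, such that*

$$r_{\bar F_T}(\hat z_T)\le C_b\,LD\,T^{-1+\frac3{b+3}}\qquad\text{for every }T\ge C_b(P+N+\Gamma)^{b+3}.$$

*Moreover, $\|\hat z_t-z_t^\dagger\|\to0$, where $z_t^\dagger$ is the equilibrium of $\bar F_t$ nearest to $z_0$.*

The bound is independent of the dimension, and its exponent approaches the optimal value for a fixed game as $b$ grows.

*Proof sketch.* If all stored sequences are $P$-periodic, each residue class modulo $P$ runs regularized EG with very small errors. Early stages, however, can leave the players with false periods whose least common multiple is exponentially large.

The test in Step 3 removes these periods. If every active player passes, strong monotonicity puts them close to the unique regularized equilibrium cycle of their subgame. That cycle is $P$-periodic, so the final fit makes their sequences exactly $P$-periodic. If someone fails, the set of active players shrinks, which can happen at most $N$ times in a stage. Section E gives the details.

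## 5 CONCLUSION

At an interior common equilibrium, the worst-case behaviour of RG and SOG changes exactly at one cycle in six rounds. On bounded action sets, a different single-call algorithm learns every periodic Lipschitz monotone game at nearly the rate available in a fixed game.

Three questions remain. Theorem 2 proves last-iterate convergence but gives no last-iterate rate. We have not determined the frequency threshold of ARG. Finally, we do not know whether uncoupled players can reach the rate $\mathrm{poly}(P,N)/T$ without knowing $P$.

## A ADDITIONAL LEMMAS

The first lemma is a discrete inequality of Gårding type.

**Lemma 1.** *Suppose $\sigma_c>0$ on $S$. There are $\lambda,C_0>0$, depending only on $c$ and $S$, with the following property. Let $(B_t)_{t\in\mathbb Z}$ have spectrum in $S$, and let each $B_t$ be $L$-Lipschitz and bounded by $M$ on $\{w_0,\dots,w_T\}$. For any vectors $s_0,\dots,s_T$, extended by zero, and $m_t=\sum_jc_js_{t-j}$,*

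$$\sum_{t=0}^T\big(2\langle s_t,m_t\rangle-\|s_t\|^2\big)\ge\lambda\sum_{t=0}^T\|s_t\|^2-C_0\Big(M^2+L^2\Delta^2+\sum_{t=0}^T\|s_t-B_t(w_t)\|^2\Big),$$

*where $\Delta^2=\sum_{t=1}^T\|w_t-w_{t-1}\|^2$.*

*Proof.* Put $\lambda=\frac12\min_S\sigma_c$. The closed set $\{\sigma_c\le\lambda\}$ is disjoint from $S$. Hence there is a real, even, $C^\infty$ function $\hat\chi$ that vanishes near $S$ and satisfies $\hat\chi^2\ge\lambda-\sigma_c$ on $\mathbb T$. Its coefficients are real, and $\sum_j(1+|j|)|\chi_j|<\infty$. By Parseval's identity, the left side of the claim equals

$$\frac1{2\pi}\int_{\mathbb T}\sigma_c\|\hat s\|^2\,d\theta\ge\lambda\|s\|_{\ell^2}^2-\|\chi*s\|_{\ell^2}^2.$$

Extend $w$ by $w_0$ to the left and by $w_T$ to the right. Let $h$ be the indicator of $\{0,\dots,T\}$, and put $\tilde s_t=h_tB_t(w_t)$. Definition 1 gives $\sum_j\chi_jB_{t-j}(w_t)=0$, so

$$(\chi*\tilde s)_t=\sum_j\chi_j\big[h_{t-j}B_{t-j}(w_{t-j})-h_tB_{t-j}(w_t)\big].$$

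The bracket has norm at most $L\|w_t-w_{t-j}\|+M|h_t-h_{t-j}|$. Each of these differences is a sum of $|j|$ consecutive increments. Thus the $\ell^2$ norm in $t$ of the bracket is at most $|j|(L\Delta+\sqrt2M)$. Minkowski's inequality gives

$$\|\chi*s\|_{\ell^2}\le(L\Delta+\sqrt2M)\sum_j|j||\chi_j|+\|s-\tilde s\|_{\ell^2}\sum_j|\chi_j|.$$

Squaring proves the claim. $\square$

The second lemma is an approximate form of the periodicity theorem of Fine & Wilf (1965).

**Lemma 2.** *Let $P\le q$. Suppose that, on a block, $x$ is within $\tau/2$ of a $P$-periodic sequence $\bar x$. Then $\mathrm{Fit}_\tau(x)$ is $P$-periodic and is within $2q\tau$ of $\bar x$ at every time.*

*Proof.* We have $P\in J$, so $d$ divides $P$. Join two rounds of the block by an edge when they differ by an element of $J$. Steps of $-P$ lead from any round to one of the first $P$ rounds. From there, a step $+j$ with $j\in J$ stays in the block, because $P+j\le2q$. The elements of $J$ generate the subgroup $d\mathbb Z/P\mathbb Z$. Hence any two rounds congruent modulo $d$ are connected, by a path with at most $2q-1$ edges.

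It follows that the output is within $(2q-1)\tau+\tau/2$ of $\bar x$ on the block. Both sequences are $P$-periodic, so the bound holds everywhere. $\square$

The third lemma collects properties of EG. Part (c) is a form of the residual monotonicity of Cai et al. (2022).

**Lemma 3.** *Let $A$ be $\mu$-strongly monotone and $2L$-Lipschitz on a compact convex set. Let $\eta=1/(4L)$ and $\mu=L/\kappa$ with $\kappa\ge1$. Let $z^*$ be the equilibrium, put $y^*=z^*-\eta A(z^*)$, and define*

$$U(y)=\Pi y-\eta A(\Pi y),\qquad V(y)=\Pi y-\eta A(\Pi U(y)),\qquad R(y)=y-U(y).$$

*Then $R$ is $\frac32$-Lipschitz, $R(y^*)=0$, and:*

*(a) $\eta\,r_A(\Pi y)\le\|R(y)\|$ and $\|y-y^*\|\le8\kappa\|R(y)\|$;*

*(b) $U(y)$ and $V(y)$ are within $2\|\Pi y-z^*\|$ of $y^*$, and $\|\Pi V(y)-z^*\|\le(1-\frac1{8\kappa})\|\Pi y-z^*\|$;*

*(c) $\|R(V(y))\|\le\|R(y)\|$.*

*Proof.* Both $\Pi$ and $I-\Pi$ are nonexpansive, $\eta A$ is $\frac12$-Lipschitz, and $\Pi y^*=z^*$. This gives the first two claims. Write $z=\Pi y$, $z'=\Pi U(y)$ and $z^+=\Pi V(y)$. The same facts give $\|U(y)-y^*\|\le\frac32\|z-z^*\|$ and $\|V(y)-y^*\|\le\frac74\|z-z^*\|$.

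(a) The vector $R(y)/\eta$ is $A(z)$ plus a normal vector at $z$. This proves the first inequality. Strong monotonicity then gives $\|z-z^*\|\le4\kappa\|R(y)\|$. Since $y=R(y)+U(y)$, we obtain $\|y-y^*\|\le(1+6\kappa)\|R(y)\|$.

(b) The projection inequalities for $z'$ and $z^+$ give

$$\begin{aligned}\|z^+-z^*\|^2&\le\|z-z^*\|^2-\|z-z'\|^2-\|z'-z^+\|^2\\&\qquad+2\eta\langle A(z)-A(z'),z^+-z'\rangle-2\eta\langle A(z'),z'-z^*\rangle\\&\le\|z-z^*\|^2-\tfrac34\|z-z'\|^2-2\eta\mu\|z'-z^*\|^2.\end{aligned}$$

Since $2\eta\mu\le\frac34$, this is at most $(1-\eta\mu)\|z-z^*\|^2$. Take square roots and use $\eta\mu=1/(4\kappa)$.

(c) Put $h=z-z'$, $e=z-z^+$ and $n'=h-\eta A(z)$, which is normal at $z'$. Then $R(V(y))=e+\eta(A(z^+)-A(z'))$. Monotonicity and the three projection inequalities give

$$\langle e,A(z^+)\rangle\le\langle e,A(z)\rangle,\qquad\langle e,\eta A(z')\rangle\ge\|e\|^2,\qquad\langle n',e\rangle\ge\langle n',h\rangle,\qquad\langle y-z,h\rangle\ge0.$$

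Therefore

$$\begin{aligned}\|R(V(y))\|^2&\le-\|e\|^2+2\langle e,\eta A(z)\rangle+\|h-e\|^2=\|h\|^2-2\langle n',e\rangle\\&\le2\langle h,\eta A(z)\rangle-\|h\|^2\le2\langle h,R(y)\rangle-\|h\|^2\le\|R(y)\|^2.\qquad\square\end{aligned}$$

## B MISSING PROOFS OF THEOREM 1

Without constraints, both algorithms satisfy

$$w_t=z_0-\eta\sum_{j=1}^t(1+c_j)g_{t-j},$$

where $c_j=0$ for $j>k$. In Algorithm 1, $w_t$ is a fixed linear combination of $z_t,\dots,z_{t-k}$. It therefore suffices to prove $\limsup_t\|w_t\|^{1/t}>1$.

Identify $\mathbb R^2$ with $\mathbb C$ and write $w_t=(x_t,y_t)$. Put

$$\omega=e^{i\theta},\qquad\nu=\eta L,\qquad c(\xi)=\sum_jc_j\xi^j,\qquad H(\xi)=\frac\xi{1-\xi}+c(\xi).$$

Then $g_t=L(\omega^ty_t,-\bar\omega^tx_t)$. Suppose $\limsup_t\|w_t\|^{1/t}\le1$. The series $X(\xi)=\sum_tx_t\xi^t$ and $Y(\xi)=\sum_ty_t\xi^t$ then converge in the open unit disc $\mathbb D$, and

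$$X(\xi)=\frac{x_0}{1-\xi}-\nu H(\xi)Y(\omega\xi),\qquad Y(\xi)=\nu H(\xi)X(\bar\omega\xi).$$

With $\Phi(\xi)=H(\xi)H(\omega\xi)$, this gives $(1+\nu^2\Phi(\xi))X(\xi)=x_0/(1-\xi)$. A zero of $1+\nu^2\Phi$ in $\mathbb D$ is thus a contradiction. We find one in each case.

*Case (i).* Suppose first that $\omega\ne1$. Apply the implicit function theorem to

$$1-\xi+\nu^2\big(\xi+(1-\xi)c(\xi)\big)H(\omega\xi)=0$$

at $\xi=1$ and $\nu^2=0$. It gives a root $\xi=1+\nu^2H(\omega)+O(\nu^4)$. Since $2\,\mathrm{Re}\,H(\omega)=\sigma_c(\theta)$, we have $|\xi|^2=1+\nu^2\sigma_c(\theta)+O(\nu^4)<1$ for small $\nu$.

If $\omega=1$, note that $1/H$ has a simple zero at $1$. Hence $1/H(\xi)=i\nu$ has a solution that tends to $1$ as $\nu\to0$. There $\mathrm{Re}\,H(\xi)=0$. Since $c(1)<\frac12$, we get $\mathrm{Re}\frac\xi{1-\xi}=-\mathrm{Re}\,c(\xi)>-\frac12$ for small $\nu$. This is equivalent to $|\xi|<1$.

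*Case (ii).* Now $H(\xi)=\xi(2-\xi)/(1-\xi)$. Let

$$\beta(u)=-\arg(2-e^{iu})=\arctan\frac{\sin u}{2-\cos u}.$$

This function is odd and $2\pi$-periodic. It satisfies $|\beta|\le\pi/6$, and $\beta(u)<u$ for $u>0$. Away from the poles $1$ and $\bar\omega$ of $\Phi$,

$$\Phi(e^{iu})=-\frac{|2-e^{iu}|\,|2-e^{i(u+\theta)}|}{4\sin\frac u2\,\sin\frac{u+\theta}2}\,e^{i\psi(u)},\qquad\psi(u)=u+\frac\theta2-\beta(u)-\beta(u+\theta).$$

For $0<u<2\pi-\theta$, the denominator is positive, and $\psi(u)>0$ because $\theta/2\ge\pi/6$. The identity $\psi(2\pi-\theta-u)=2\pi-\psi(u)$ then gives $\psi(u)<2\pi$. For $-\theta<u<0$, the denominator is negative and $|\psi(u)|\le5\pi/6$. In both ranges, $\Phi(e^{iu})\notin(-\infty,0)$.

The set $\Phi(\mathbb D)$ is open and contains $\Phi(0)=0$. Its boundary lies in the image of the unit circle, so the boundary does not meet $(-\infty,0)$. By connectedness, $\Phi(\mathbb D)$ contains all of $(-\infty,0)$, and in particular $-\nu^{-2}$. $\square$

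## C MISSING PROOFS OF THEOREMS 2 AND 3

Write $z_{t+1}=z_t-\eta(g_t+n_t)$. In Algorithm 1, $n_t\in N_{\mathcal Z}(z_{t+1})$ and $s_t=g_t+n_t$. In Algorithm 2, $n_t\in N_{\mathcal Z}(w_t)$ and $z_t-w_t=\eta(m_t+n_t)$.

### C.1 ONE-STEP INEQUALITY

**Lemma 4.** *Let $F_t$ be monotone with $F_t(p)=0$, and let $\mathcal Z$ contain the closed ball of radius $\rho\ge0$ around $p$. Then both algorithms satisfy*

$$\|z_{t+1}-p\|^2-\|z_t-p\|^2\le-\eta^2\big(2\langle s_t,m_t\rangle-\|s_t\|^2\big)-2\eta\big(\rho-\eta\|s_t\|-\eta\|m_t\|\big)\|n_t\|.$$

*Proof.* The left side equals $-2\eta\langle g_t+n_t,z_t-p\rangle+\eta^2\|g_t+n_t\|^2$. Monotonicity gives $\langle g_t,w_t-p\rangle\ge0$. Also, every $v\in N_{\mathcal Z}(z)$ satisfies $\langle v,z-p\rangle\ge\rho\|v\|$, as one sees by testing it against $p+\rho v/\|v\|$.

For Algorithm 1, these facts give

$$\langle s_t,z_t-p\rangle\ge\eta\langle g_t,m_t\rangle+\rho\|n_t\|+\eta\langle n_t,s_t\rangle=\eta\langle s_t,m_t\rangle+\rho\|n_t\|+\eta\langle n_t,s_t-m_t\rangle.$$

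For Algorithm 2, they bound the left side of the claim by

$$\begin{aligned}&-2\eta\rho\|n_t\|-2\eta^2\langle g_t+n_t,m_t+n_t\rangle+\eta^2\|g_t+n_t\|^2\\&\qquad=-2\eta\rho\|n_t\|-\eta^2\big(2\langle g_t,m_t\rangle-\|g_t\|^2\big)-2\eta^2\langle n_t,m_t\rangle-\eta^2\|n_t\|^2.\end{aligned}$$

The Cauchy-Schwarz inequality finishes both cases. $\square$

### C.2 ENERGY INEQUALITY

Take $\lambda$ and $C_0$ from Lemma 1. Choose $\varepsilon_1>0$ such that

$$C_0\alpha^2\varepsilon_1^2\le\lambda/2,\qquad\alpha\varepsilon_1\le1/2,\qquad(2C_0+1)\varepsilon_1\le1.$$

Put $\varepsilon_0=\varepsilon_1/3$ and

$$\mathcal E_T=\sum_{t=0}^T\Big(\frac\lambda2\|s_t\|^2+\|s_t-g_t\|^2\Big).$$

We have $r_{F_t}(\hat z_t)\le\|F_t(\hat z_t)\|\le\|g_t\|+\eta L\|m_t\|$. Hence, for $\eta L\le1$,

$$\sum_{t=0}^Tr_{F_t}(\hat z_t)^2\le C_1\mathcal E_T,\tag{2}$$

where $C_1$ depends only on $c$ and $S$.

**Lemma 5.** *For $0\le t\le T$, let $p_t$ satisfy the hypotheses of Lemma 4 with the same $\rho>0$, and let $\|g_t\|\le M$. Let $(B_t)$ be as in Lemma 1. If $\eta\max\{L,M/\rho\}\le\varepsilon_1$, then*

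$$\sum_{t=0}^T\big(\|z_{t+1}-p_t\|^2-\|z_t-p_t\|^2\big)+\eta^2\mathcal E_T\le C_0\eta^2\Big(M^2+2\sum_{t=0}^T\|g_t-B_t(w_t)\|^2\Big).$$

*Proof.* In Algorithm 1 we have $z_t\in\mathcal Z$, so $\|s_t\|\le\|g_t\|$ and $\|n_t\|\le\|g_t\|$. In Algorithm 2 we have $s_t=g_t$. In both cases,

$$\|s_t\|+\|m_t\|\le\alpha M,\qquad\|s_t-g_t\|^2\le M\|n_t\|.$$

The last term in Lemma 4 is therefore at most

$$-\eta\rho\|n_t\|\le-(2C_0+1)\eta^2\|s_t-g_t\|^2.$$

Next, $w_t$ equals $w_{t-1}-\eta(s_{t-1}+m_t-m_{t-1})$ in Algorithm 1. In Algorithm 2 it is the projection of this point, and $w_{t-1}\in\mathcal Z$. Thus $\Delta^2\le\alpha^2\eta^2\sum_{t\le T}\|s_t\|^2$, which gives $C_0L^2\Delta^2\le\frac\lambda2\sum_{t\le T}\|s_t\|^2$.

Now sum Lemma 4 and apply Lemma 1, using $\|s_t-B_t(w_t)\|^2\le2\|s_t-g_t\|^2+2\|g_t-B_t(w_t)\|^2$. $\square$

### C.3 FINAL PROOFS

*Proof of Theorem 2.* Take $B_t=F_t$, $p_t=z^*$ and $M=3LR_0$. We show by induction that $\|w_t-z^*\|\le3R_0$. This holds for $w_0=z_0$.

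Suppose it holds for $t\le T$. Every $F_j$ vanishes at $z^*$, so $\|F_j(w_t)\|\le M$ for all $j\in\mathbb Z$ and $t\le T$. Also $\eta M\le\varepsilon_1\min\{R_0,\rho\}$. Lemma 5 gives

$$\|z_{T+1}-z^*\|^2+\eta^2\mathcal E_T\le R_0^2+C_0\varepsilon_1^2R_0^2\le2R_0^2.$$

Hence $\|w_{T+1}-z^*\|\le\sqrt2R_0+\eta\alpha M\le3R_0$, which closes the induction. The displayed inequality and (2) prove the residual bound.

Now suppose the games have period $P$. The sequences $s_t$, $g_t$ and $m_t$ are square-summable. So is $n_t$: it equals $s_t-g_t$ in Algorithm 1, and $\|n_t\|\le\|g_{t-1}+m_t-m_{t-1}\|$ in Algorithm 2. Thus $z_{t+1}-z_t\to0$ and $w_t-z_t\to0$.

Let $\bar z$ be a cluster point of the bounded sequence $(z_{jP})_j$. It lies in $\mathcal Z$, and it is a zero of every $F_t$ because $g_t\to0$. Lemma 4 with $p=\bar z$ and $\rho=0$ bounds the increments of $\|z_t-\bar z\|^2$ from above by a summable sequence. Therefore $\|z_t-\bar z\|^2$ converges, and its limit is zero. $\square$

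*Proof of Theorem 3.* In Algorithm 1 we have $\eta\|s_t\|\le D$, so $w_t\in W$. In Algorithm 2 we have $w_t\in\mathcal Z$. Thus Lemma 5 applies with $p_t=z_t^*$.

In both algorithms, $z_t$ is within $\eta\alpha M\le\rho\le D$ of $\mathcal Z$. Hence $\|z_t-p\|\le2D$ for all $p\in\mathcal Z$, and telescoping gives

$$\sum_{t=0}^T\big(\|z_t-z_t^*\|^2-\|z_{t+1}-z_t^*\|^2\big)\le D^2+4D\sum_{t=1}^T\|z_t^*-z_{t-1}^*\|.$$

Combine this with Lemma 5, inequality (2) and $\eta M\le D$. $\square$

## D MISSING PROOFS OF THEOREM 4

Choose an integer $P\ge4$ with $4\pi/P\le\theta_0$. Let $f_t^{(1)}=-f_t^{(2)}=a_txy$, so that $F_t(x,y)=(a_ty,-a_tx)$, where

$$a_t=\Big(\sin^2\frac{\pi t}P-\delta\Big)\sin^2\frac{\pi(t-2)}P.$$

The spectrum lies in $\{0,\pm2\pi/P,\pm4\pi/P\}$. For small $\delta>0$, we have $a_0<0$, $a_1\ge|a_0|$, $a_2=0$, and $a_t\ge0$ for $3\le t<P$.

Suppose $z_0=z_{-1}=(0,y)$ with $y>0$, and put $d=\eta|a_0|y$.

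- Round $0$ gives $z_1=(d,y)$.
- Round $1$ queries $(2d,y)$. Since $d\le\eta a_1y$, it gives $z_2=(0,y')$ with $y'=(1+2\eta^2|a_0|a_1)y$.
- Round $2$ has $F_2=0$, so $z_3=z_2$.
- Each round $3\le t<P$ queries $(0,y')$ and has gradient $(a_ty',0)$. The projection returns $(0,y')$.

Hence $z_P=z_{P-1}=(0,y')$. Starting from $y=1$, induction gives

$$r_{F_{jP}}(z_{jP})=|a_0|\,(1+2\eta^2|a_0|a_1)^j.\qquad\square$$

## E MISSING PROOFS OF THEOREM 5

Constants $C_b$ may change from line to line. A stage has $2q^2(2K+1)$ rounds, which is between $q^{b+2}$ and $C_bq^{b+3}$. Every round $t$ of a stage $\ell\ge2$ therefore satisfies

$$(q/2)^{b+2}\le t\le C_bq^{b+3}.\tag{3}$$

Call a stage *late* if $q\ge\max\{4,P,N+1,8^{b+2}\Gamma\}$. In a late stage, (3) gives

$$\eta\sup_{\mathcal Z}\|G_t\|\le\frac{8^{b+2}\Gamma D}{4q^{3b+6}}\le\frac D{4q^5\kappa^3}=\frac{\tau_1}2.\tag{4}$$

Call the state *clean* if every player's sequence $y$ is $P$-periodic.

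### E.1 ANALYSIS OF ONE ATTEMPT

Fix an attempt in a late stage. The inactive players play their components of $z_0$ throughout it. With those actions fixed, let $A_t$ consist of the active players' components of $\bar F_t(z)+\mu(z-z_0)$.

This map is $\mu$-strongly monotone, $2L$-Lipschitz and $P$-periodic in $t$. Let $U_t,V_t,R_t,z_t^*,y_t^*$ be the corresponding objects of Lemma 3. They are all $P$-periodic. Below, vectors collect the active players' components. If nobody is active, both lemmas are trivial.

**Lemma 6.** *If nobody withdraws at the end of the attempt, then the final state is clean, whatever the initial state was. It satisfies $\|y_t-y_t^*\|\le2000D/\kappa$ for all $t$.*

*Proof.* On the last block, the vector $e_t$ of Step 2 equals $R_t(y_t)$ up to the error in (4). This uses only the gradients observed on that block, and it does not require earlier fits to have been correct. Every active player passes the test, so

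$$\|R_t(y_t)\|\le\sqrt N\tau_2+\tau_1/2\le61q\kappa\epsilon.$$

By Lemma 3(a), $\|y_t-y_t^*\|\le488q\kappa^2\epsilon\le\tau_3/2$ on the block. Apply Lemma 2 to each active player. The fitted sequences are $P$-periodic, and their joint distance from $y_t^*$ is at most $2q\sqrt N\tau_3\le2000D/\kappa$. The inactive players' sequences are constant. $\square$

**Lemma 7.** *If the attempt starts from a clean state $y^0$, then nobody withdraws. In each of its rounds $t$,*

$$\eta\,r_{A_t}(\hat z_t)\le3\|R_t(y_t^0)\|+11K\epsilon,\qquad\|\hat z_t-z_t^*\|\le2\|\Pi y_t^0-z_t^*\|+33\kappa\epsilon.$$

*Proof.* Let $y^j$ be the state after $j$ iterations of Step 1, and let $y'^j$ be the next intermediate sequence. Suppose $y^j$ is $P$-periodic. By (4), the block passed to the first fit is within $\tau_1/2$ of the $P$-periodic sequence $U_t(y_t^j)$. Lemma 2 shows that $y'^j$ is $P$-periodic, with

$$\|y_t'^j-U_t(y_t^j)\|\le2q\sqrt N\tau_1\le\epsilon\quad\text{for all }t.\tag{5}$$

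The same argument applies to the second fit. Since $\eta A_t\circ\Pi$ is $\frac12$-Lipschitz, it shows that $y^{j+1}$ is $P$-periodic and

$$\|y_t^{j+1}-V_t(y_t^j)\|\le2\epsilon\quad\text{for all }t.\tag{6}$$

By induction, (5) and (6) hold for all $j<K$. Parts (b) and (c) of Lemma 3 now give, for $j\le K$,

$$\|\Pi y_t^j-z_t^*\|\le e^{-j/(8\kappa)}\|\Pi y_t^0-z_t^*\|+16\kappa\epsilon,\qquad\|R_t(y_t^j)\|\le\|R_t(y_t^0)\|+3j\epsilon.\tag{7}$$

The choice of $K$ ensures $De^{-(K-1)/(8\kappa)}\le\kappa\epsilon$. By (6), (7) and Lemma 3(b),

$$\|y_t^K-y_t^*\|\le34\kappa\epsilon+2\epsilon\le36\kappa\epsilon.$$

Hence $\|R_t(y_t^K)\|\le54\kappa\epsilon$ and $\|e_t\|\le55\kappa\epsilon<\tau_2$, so every test is passed.

The action in round $t$ is either $\Pi y_t^j$ or $\Pi y_t'^j$ for some $j$. In the first case, the two claimed bounds follow from (7) and Lemma 3(a). In the second case, (5) and Lemma 3 give

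$$\|R_t(y_t'^j)\|\le\tfrac52\|R_t(y_t^j)\|+\tfrac32\epsilon,\qquad\|\Pi y_t'^j-z_t^*\|\le2\|\Pi y_t^j-z_t^*\|+\epsilon,$$

and the bounds again follow from (7). $\square$

### E.2 FINAL PROOF

Let $\ell_0$ be the first late stage. It contains $q\ge N+1$ attempts, and each player withdraws at most once in it. Some attempt therefore ends without a withdrawal, and by Lemma 6 the state is then clean. Lemmas 6 and 7 show inductively that every later attempt starts and ends clean, and that nobody withdraws again. All players become active at the start of stage $\ell_0+1$ and stay active from then on.

Consider an attempt in a stage $\ell\ge\ell_0+2$, and put $\kappa'=(q/2)^b$. All players were active in the preceding attempt. By Lemma 6, $y_t^0$ is within $2000D/\kappa'$ of the zero of that attempt's map $R_t$. A change of stage changes $R_t$ by at most $\eta LD/\kappa'$. Hence

$$\|R_t(y_t^0)\|\le3001D/\kappa'.$$

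We also have $K\epsilon=O(D/\kappa)$ and $r_{\bar F_t}\le r_{A_t}+\mu D$. Lemma 7 and (3) give, in every round $t$ of the stage,

$$r_{\bar F_t}(\hat z_t)=O(LD/\kappa')\le C_b\,LD\,t^{-b/(b+3)}.$$

By (3) and the definition of a late stage, stage $\ell_0+2$ begins by round $C_b(P+N+\Gamma)^{b+3}$. This proves the rate.

Finally, as $\mu\to0$, the equilibrium of $\bar F_t+\mu(\cdot-z_0)$ converges to $z_t^\dagger$ (Browder (1966)). The convergence is uniform in $t$, because there are only $P$ games. By Lemma 6, $\Pi y_t^0$ is within $2000D/\kappa'$ of the regularized equilibrium of stage $\ell$ or of stage $\ell-1$. Thus $\sup_t\|\Pi y_t^0-z_t^*\|\to0$ as $\ell\to\infty$. The second bound of Lemma 7 now gives $\|\hat z_t-z_t^\dagger\|\to0$. $\square$
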